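\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A First Moment Proof of the Bounds for Data Redundancy in the Feature Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Ganesan's bounds for the largest set of
features free of collinearity and multicollinearity in a random graph model. The
lower bound rests on the observation that a set which cannot be enlarged dominates
all but a few vertices of the graph. We use only Markov's inequality and the union
bound. The argument also removes the polynomial restrictions on the parameters of
the model and gives a smaller failure probability.

\vspace{0.1in} \noindent \textbf{Key words:} Data Redundancy, Feature Selection,
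Random Graphs, Almost Dominating Sets.

\vspace{0.1in} \noindent \textbf{AMS 2020 Subject Classification:} Primary: 05C80, 05C69.
\end{abstract}

\section{Introduction}\label{intro}
Redundant features are usually discarded before a predictive model is fitted to a
dataset~\cite{guyon,kuhn}. To estimate how many features can be kept,
Ganesan~\cite{gan} represents pairwise correlation by a random graph and
multicollinearity by conflict sets that may depend on the graph in an arbitrary
way. The main theorem of~\cite{gan} bounds, from both sides, the size of the
largest feature set that avoids both kinds of redundancy. Nearly all the work is
in the lower bound. A Chernoff estimate and a union bound show that every small
set has many common non-neighbours, and a lemma on ``mutually good constrained
sets'' then builds the required set by sequential random sampling. In related
work, Alon and Sudakov~\cite[Lemma~2.4]{alon} find stable sets of nearly maximum
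size that contain few edges of an adversarially chosen graph. Their result has a
better leading constant, but it relies on a martingale inequality and does not
cover all the edge probabilities allowed in~\cite{gan}.

In this paper, we obtain the lower bound without constructing a set and without a
concentration inequality. We take a largest admissible set and note that it
dominates every vertex outside its conflict sets. We then apply the union bound to
the set \emph{together with these exceptional vertices}. Once both are fixed, the
conflict sets play no further role and the remaining probability is an explicit
product. This adapts the classical first moment argument that a random graph has
no small maximal clique (Bollob\'as and Erd\H{o}s~\cite{boll}) and no small
dominating set (see~\cite{wieland} and~\cite[Section~2]{glebov}). The use of
Markov's inequality for the largest conflict set is taken from~\cite{gan}, and the
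upper bound is the standard count of stable sets, which is also used there.

Section~\ref{sec_feat} describes the model, states the theorem and proves it. The
one counting estimate that we need is proved at the end of that section.

\section{Nonredundant Feature Sets}\label{sec_feat}
We first recall the model of~\cite{gan}. Let \(m\geq 2\) and \(0<p<1,\) where
\(p\) may depend on \(m.\) Let \(G\) be the random graph on
\(V=\{1,\ldots,m\}\) in which each edge is present independently with
probability~\(p.\) Each vertex \(v\) also has a random \emph{conflict set}
\(\mathcal T(v)\subseteq V,\) with \(u\in\mathcal T(v)\) exactly when
\(v\in\mathcal T(u).\) No independence between these sets and \(G\) is assumed.
The vertices stand for features, the edges for correlated pairs, and
\(\mathcal T(v)\) for the features that are multicollinear with~\(v.\)

A set \(\mathcal D\subseteq V\) is \emph{nice} if any two distinct vertices
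\(u,v\in\mathcal D\) are nonadjacent in \(G\) and satisfy
\(u\notin\mathcal T(v).\) Write \(N_m\geq 1\) for the maximum size of a nice set,
and put
\[
\Delta:=\max_v\#\mathcal T(v),\qquad \tau:=\mathbb E\Delta .
\]
All logarithms are natural.

\begin{Theorem}\label{main}
\((a)\) For \(\gamma>0,\) let \(U:=(2+\gamma)\frac{\log m}{|\log(1-p)|}.\) Then
\begin{equation}\label{up}
\mathbb P\left(N_m\leq\lceil U\rceil\right)\geq 1-\frac1{m^\gamma}.
\end{equation}
If \(1-p\geq m^{-\gamma/3},\) then~\eqref{up} also holds with \(U\) in place
of~\(\lceil U\rceil.\)

\noindent\((b)\) Suppose that \(\tau\geq1.\) For \(\delta>0,\) let
\[
L:=(1-2\delta)\frac{\log m}{|\log(1-p)|}-\frac{\log(4\tau/p)}{|\log(1-p)|}.
\]
Then
\begin{equation}\label{low}
\mathbb P\left(N_m\geq L\right)\geq 1-\frac{4(\log m)^2}{m^{2\delta}}.
\end{equation}
In particular, \(\mathbb P(N_m\geq L)\geq 1-m^{-\delta}\) once \(m\) is so large
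that \(m^\delta\geq4(\log m)^2.\)
\end{Theorem}

Part~\((b)\) contains the lower bound of~\cite[Theorem~1]{gan}. That result gives
probability \(1-m^{-\delta}\) for some \(\delta>0,\) assuming that
\(\Delta\geq1,\) \(p\geq m^{-\delta_1}\) and \(\tau\leq m^{\delta_2}\) with
\(2\delta_1+\delta_2<1.\) For \(\delta\geq\frac12\) we have \(L<0\) and the claim
holds for every \(m,\) so its strength lies in the values of \(\delta\) that are
allowed. The proof in~\cite{gan} treats large \(m\) and
\(\delta_1<2\delta<1-\delta_1-\delta_2.\) Here every \(\delta>0\) is allowed, and
the conditions involving \(\delta_1\) and \(\delta_2\) are not needed.

The upper bound is printed in~\cite{gan} without the ceiling, although the
argument given there yields~\eqref{up}. The ceiling cannot be dropped for
all~\(p\): if \(1-p=m^{-3-\gamma},\) then \(U<1\leq N_m.\) The last sentence
of~\((a)\) recovers the printed form unless \(p\) is within \(m^{-\gamma/3}\)
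of~\(1.\)

\begin{proof}[Proof of Theorem~\ref{main}]
Put \(q:=1-p.\) For the upper bound, a nice set spans no edge of \(G\) and
\(mq^{U/2}=m^{-\gamma/2}.\) So for every integer \(k\geq1,\)
\[
\mathbb P(N_m\geq k)\leq m^kq^{k(k-1)/2}
=\left(m^{-\gamma/2}\,q^{(k-1-U)/2}\right)^k .
\]
Taking \(k=\lceil U\rceil+1\geq2\) gives~\eqref{up}. If \(q\geq m^{-\gamma/3},\)
take \(k=\lfloor U\rfloor+1\) instead. Then \(k>U>3\) and the term in brackets is
at most \(m^{-\gamma/2}q^{-1/2}\leq m^{-\gamma/3},\) so
\(\mathbb P(N_m>U)\leq m^{-\gamma}.\)

For the lower bound we may assume that \(L>0,\) which forces \(m>4\tau/p>4.\) The
definition of \(L\) and the inequality \(|\log q|\geq p\) give
\begin{equation}\label{par}
\mu:=mq^L=\frac{4\tau m^{2\delta}}{p}
\qquad\text{and}\qquad L\leq\frac{\log m}{p}.
\end{equation}
Set \(r:=\mu/(6\log m).\) Let \(E_{dom}\) be the event that there are nonempty
sets \(\mathcal A\subseteq\mathcal B\subseteq V,\) with \(\#\mathcal A\leq L\) and
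\(\#\mathcal B\leq r,\) such that every vertex outside \(\mathcal B\) has a
neighbour in~\(\mathcal A\) in the graph~\(G.\)

Let \(\mathcal D\) be a nice set of size \(N_m\) and let
\[
\mathcal F:=\mathcal D\cup\bigcup_{v\in\mathcal D}\mathcal T(v),
\qquad\text{so that}\qquad \#\mathcal F\leq N_m(\Delta+1).
\]
Every vertex outside \(\mathcal F\) has a neighbour in \(\mathcal D,\) since
otherwise adding it to \(\mathcal D\) would give a larger nice set. Hence if
\(N_m\leq L,\) then either \(L(\Delta+1)>r\) or the pair
\((\mathcal D,\mathcal F)\) shows that \(E_{dom}\) occurs. By Markov's inequality,
Lemma~\ref{dom} below and~\eqref{par},
\[
\mathbb P(N_m\leq L)\leq\frac{L(\tau+1)}{r}+e^{-\mu/2}
\leq\frac{12\tau(\log m)^2}{p\mu}+\frac2\mu
\leq\frac{3(\log m)^2+1}{m^{2\delta}}.
\]
Since \(\log m>1,\) this proves~\eqref{low}.
\end{proof}

\subsection*{Almost Dominating Sets}
It remains to estimate the probability of \(E_{dom},\) an event that depends on
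\(G\) alone.

\begin{Lemma}\label{dom}
If \(m\geq3,\) \(L>0,\) \(\mu=mq^L\) and \(r=\mu/(6\log m),\) then
\(\mathbb P(E_{dom})\leq e^{-\mu/2}.\)
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{dom}]
Fix nonempty sets \(\mathcal A\subseteq\mathcal B\) with \(\#\mathcal A\leq L\)
and \(\#\mathcal B\leq r.\) Distinct vertices outside \(\mathcal B\) have disjoint
sets of possible edges to \(\mathcal A.\) So the probability that they all have a
neighbour in \(\mathcal A\) is
\[
\left(1-q^{\#\mathcal A}\right)^{m-\#\mathcal B}
\leq\exp\left(-q^L(m-\#\mathcal B)\right)\leq e^{r-\mu}.
\]
Each of \(\mathcal A\) and \(\mathcal B\) can be listed, with repetitions, as a
sequence of \(\lfloor r\rfloor\) vertices, so there are at most \(m^{2r}\) such
pairs. Therefore
\[
\mathbb P(E_{dom})\leq m^{2r}e^{r-\mu}\leq m^{3r}e^{-\mu}=e^{-\mu/2}.\qedhere
\]
\end{proof}

The proof of~\eqref{low} used only that no single vertex can be added
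to~\(\mathcal D.\) Thus, with the probability stated in~\eqref{low}, \emph{every}
nice set that is maximal under inclusion has at least \(L\) elements. In
particular, selecting features greedily in any order attains the lower bound.

\begin{thebibliography}{9}

\bibitem{alon} N. Alon and B. Sudakov, Increasing the chromatic number of a random
graph, \emph{Journal of Combinatorics} \textbf{1} (2010), 345--356.
arXiv:1002.1748.

\bibitem{boll} B. Bollob\'as and P. Erd\H{o}s, Cliques in random graphs,
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}
\textbf{80} (1976), 419--427.

\bibitem{gan} G. Ganesan, A probabilistic model for data redundancy in the feature
domain, arXiv:2309.13657 (2023).

\bibitem{glebov} R. Glebov, A. Liebenau and T. Szab\'o, On the concentration of
the domination number of the random graph, \emph{SIAM Journal on Discrete
Mathematics} \textbf{29} (2015), 1186--1206. arXiv:1209.3115.

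\bibitem{guyon} I. Guyon and A. Elisseeff, An introduction to variable and feature
selection, \emph{Journal of Machine Learning Research} \textbf{3} (2003),
1157--1182.

\bibitem{kuhn} M. Kuhn and K. Johnson, \emph{Applied Predictive Modeling},
Springer, 2013.

\bibitem{wieland} B. Wieland and A. P. Godbole, On the domination number of a
random graph, \emph{Electronic Journal of Combinatorics} \textbf{8} (2001), R37.

\end{thebibliography}

\end{document}
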